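# ON THE NYQUIST RATE FOR GENERATING $n$ RANDOM VARIATES

Claude

*Autonomous unpublished manuscript*

A density whose characteristic function vanishes outside $[-a,a]$ is determined by its values on a grid with $a/\pi$ points per unit length. We ask how many points per unit length are needed merely to generate $n$ iid random variates, exactly, from every such density. The points form a stationary random set chosen independently of the density, and computation with the tabulated values is free. On a randomly shifted regular grid, one variate requires half the Nyquist rate and two variates require the full rate. For general random sets and $n\ge2$, the infimum of the expected number of points per unit length lies between $(a/\pi)(1-C/n)$ and $(a/\pi)(1-c/(n\log n))$, where $c$ and $C$ are positive absolute constants. The set behind the upper bound is below the Nyquist rate with probability $n/(n+1)$, and is a full grid otherwise.

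## 1. The rate of a table.

Let $\mathcal F_a$ be the class of all densities whose characteristic function vanishes outside $[-a,a]$. We always take the continuous version, which is an entire function. Devroye (1989) generated $n$ variates from $f\in\mathcal F_a$ by tabulating $f$ on a grid of step less than $\pi/a$ and summing Nyquist's series. When the $k$th absolute moment has a known bound, $k\ge3$, the expected number of evaluations of $f$ is $O(n^{1/(k-1)})$. He pointed out that the class is special because the grid can be fixed in advance.

Such a table allows us to reconstruct $f$, and for stable reconstruction the rate $a/\pi$ cannot be lowered (Landau 1967). But a generator only has to produce $n$ numbers with the right joint distribution, and it may randomize the positions of the entries. Does it need the Nyquist rate?

A *design* is a locally finite random set $\Lambda\subset R$ whose distribution is translation invariant and does not depend on $f$. Its *rate* is $E\,\#(\Lambda\cap[0,1))$, and its *table* is $(f(\lambda))_{\lambda\in\Lambda}$. A *generator* is any measurable randomized rule that maps $\Lambda$ and the table to $R^n$. It may consult the random variables from which $\Lambda$ was built, since these could be redrawn given $\Lambda$. It is *exact* if, for every $f\in\mathcal F_a$, its output has density $f^n=f(x_1)\cdots f(x_n)$, the probability being taken over $\Lambda$ as well. Let $\rho_n$ be the infimum of the rates of designs that admit an exact generator. Our main result, proved in §§3 and 4, is that for $n\geq2$,

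$$\frac a\pi\Big(1-\frac Cn\Big)\ \le\ \rho_n\ \le\ \frac a\pi\Big(1-\frac c{n\log n}\Big).$$

Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. Thus, up to a logarithmic factor, one entry in every $n$ can be saved, and no more. The saving requires irregular spacing: we show in §2 that a single randomly shifted grid saves nothing as soon as $n=2$.

We have not closed the logarithmic gap. The rate measures how dense the table is, and not how much of it is read. The lower bound uses the whole class $\mathcal F_a$, with no fixed bound on the moments. The constants in the upper bound are too large for practical use.

Earlier lower bounds for generators with a black box density concern the total number of adaptive evaluations (see e.g. Achddou et al. 2019, Chewi et al. 2022). Random evaluation points have long been used against aliasing, but for the purpose of estimating a spectrum or a signal (Shapiro and Silverman 1960, Maymon and Oppenheim 2009). The generator for one variate in §2 is a restatement of the quantization theorem of Widrow (1961), and we do not claim it as new. We know of no earlier study of $\rho_n$. Other borrowed ideas are credited where they are used.

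We write $\operatorname{sinc}u=(\sin u)/u$, and call the support of the Fourier transform of a function its *spectrum*. Two classical facts are needed (see Boas 1954). First, every $f\in\mathcal F_a$ equals $|g|^2$ for some $g\in L^2$ with spectrum in $[-a/2,a/2]$. Second, if $g$ has spectrum in $[-\pi,\pi]$ and $g^*(j)=\sup_{[j,j+1]}|g|$, then

$$\sum_j g^*(j)^q\le C\int|g|^q,\qquad q=1,2. \tag{1}$$

## 2. First example: Regular grids.

**THEOREM 1.** *Let $\Lambda=U+hZ$, where $U$ is uniform on $[0,h)$. An exact generator of one variate exists if and only if $h\le2\pi/a$. For $n\ge2$, an exact generator exists if and only if $h\le\pi/a$. If $h>\pi/a$, every generator of two variates has total variation error at least $1/4000$ for some $f\in\mathcal F_a$.*

PROOF OF THEOREM 1. For $h\le\pi/a$ the table determines $f$. For $h\le2\pi/a$, Parseval's identity for $g$ gives

$$h\sum_j f(u+jh)=1\quad\text{for all }u. \tag{2}$$

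We return $U+jh$ with probability $hf(U+jh)$, and the result has density $f$.

For the converses, let $0<\omega<a$, and let $w$ be a density in $\mathcal F_b$, where $b=\min(\omega/2,a-\omega)$. Put $e(\theta)=(\cos\theta,\sin\theta)$. For $|z|\le1$ the function

$$f_z(x)=w(x)\big(1+\langle z,e(\omega x)\rangle\big)$$

is in $\mathcal F_a$. Since $\int w(x)e^{ij\omega x}dx=0$ for all integers $j\ne0$, the angle $\Theta=\omega X \bmod 2\pi$ has density $(1+\langle z,e(\theta)\rangle)/2\pi$ when $X$ has density $f_z$.

*Two variates.* Let $h>\pi/a$ and $\omega=\pi/h$. The table of $f_z$ depends on $z$ only through $\langle z,e(\omega U)\rangle$. We add a third coordinate to $z$, which $f_z$ ignores, and let $z$ range over the unit ball of $R^3$. Let $A$ be the event that $\Theta_1$ is within $\pi/6$ of $0$ and $\Theta_2$ is within $\pi/6$ of $\pi/2$. Its correct probability is

$$P(z)=\tfrac1{36}(1+\kappa z_1)(1+\kappa z_2),\qquad \kappa=3/\pi.$$

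The generator gives it probability $G(z)=E\,q(U,\langle z,e(\omega U)\rangle)$ for some function $0\le q\le1$.

Let $\sigma_s$ be the uniform distribution on the sphere of radius $s$. With $s=0.9$ and $d=(1,1,0)/\sqrt2$, define the signed measure

$$\mu(dz)=(1-\langle z,d\rangle)\,(\sigma_1-s\sigma_s)(dz).$$

It is modeled on the Wigner distribution of a spin one-half particle (see Schwonnek and Werner 2020). For a unit vector $e$, Archimedes' theorem says that $\langle z,e\rangle$ is uniform on $[-s,s]$ under $\sigma_s$. Also, the conditional mean of $z$ given $\langle z,e\rangle=t$ is $te$. The projection of $\mu$ on $e$ therefore has density $\frac12(1-t\langle d,e\rangle)I_{[s<|t|<1]}$, which is nonnegative. Hence $\int G\,d\mu\ge0$. On the other hand,

$$\int P\,d\mu=\tfrac1{36}\Big(1-s-\tfrac{\sqrt2}{3}\kappa(1-s^3)\Big)<-0.0006 .$$

As $\mu$ has total variation at most $1.9$, we have $\sup|G-P|>1/4000$.

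*One variate.* Let $h>2\pi/a$ and $\omega=2\pi/h$, and assume that an exact generator exists. Put $K=2/(1-\cos\frac1{16})$ and fix an integer $B\ge16K+1$. Consider the densities

$$\sum_{j=1}^B w(x-jR)\big(m_j+\langle z_j,e(\omega x)\rangle\big),\qquad |z_j|\le m_j,\quad \sum_j m_j=1,$$

where $z_j\in R^2$ and the spacing $R$ is a multiple of $h$. The table is a function of the uniform angle $u=\omega U$ and of the numbers $y_j=m_j+\langle z_j,e(u)\rangle$. Let $JR$ be the multiple of $R$ nearest to the output. As $R\to\infty$, the law of $(J,\Theta)$ tends in total variation to the one with density $(m_j+\langle z_j,e(\theta)\rangle)/2\pi$, uniformly in the parameters.

We compare two ways of drawing the parameters. Under $P$, all $m_j=1/B$, and the $z_j$ are independent and uniform on the disc with center $(1/2B,0)$ and radius $1/4B$. Then $E\cos\Theta=1/4$. Under $P_{j,\theta}$, the mass $m_j$ is uniform on $[0,K/B]$ and $z_j=-m_je(\theta)$. The other masses are equal, hence within $1/16B$ of $1/B$. The other $z_i$ are independent and uniform on the concentric disc of radius $3/8B$.

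Suppose that $u$ is at distance at least $1/16$ from $\theta$ on the circle. Under $P_{j,\theta}$, the variable $y_j$ is then uniform on an interval containing $[0,2/B]$ and of length at most $2K/B$. Given $y_j$, the other $y_i$ are independent, with densities bounded away from zero on their supports under $P$. So the density of $(y_1,\dots,y_B)$ under $P$ is at most $C$ times its density under $P_{j,\theta}$. For an arc $I$ with center $\theta$ and length $\zeta\le1/8$, it follows that

$$P(J=j,\ \Theta\in I,\ |\Theta-u|>1/8)\le C\,P_{j,\theta}(J=j,\ \Theta\in I)\le C(\zeta^3+o(1)).$$

Sum over $j$ and over $2\pi/\zeta$ arcs, let $R\to\infty$, and then let $\zeta\to0$. This shows that $P(|\Theta-u|>1/8)\to0$. Since $E\cos u=0$, we obtain $1/4\le1/8$, a contradiction. ■

## 3. Second example: A design below the Nyquist rate.

**THEOREM 2.** *For every $n\ge2$ there are an integer $T\le Cn\log n$ and a design with an exact generator of $n$ variates, with the following property. With probability $n/(n+1)$ the design is a periodic set with $(a/\pi)(1-1/(3T))$ points per unit length. Otherwise it is a grid of step $\pi/a$. In particular, $\rho_n\le(a/\pi)(1-c/(n\log n))$.*

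The periodic set is the zero set of a random trigonometric polynomial. We add to it a sparse grid on which $f$ has not been evaluated, write down the interpolation series, and drop the unknown terms. The polynomial is arranged so that the resulting error has a random sign. Different sparse grids give nearly independent unbiased estimates of $f(x)$, and these drive a rejection method. Where $f$ is smaller than the error, the estimates are useless. There we use candidates at which the polynomial was made nearly zero in advance.

By scaling we take $a=3\pi/2$, so that the Nyquist rate is $3/2$. Let $N=C_1n$, where $C_1$ is a large integer chosen in §3.5. Let $k$ be the least odd integer not less than $28\log N$, and put

$$\eta=e^{-k/7}\le N^{-4},\qquad M=100kN,\qquad T=32M.$$

The design is made stationary at the very end.

### 3.1. *A dominating curve and a squeeze.*

**LEMMA 1.** *There is an absolute constant $B\ge1$ such that the values of $f$ at the integers determine a function $F$ and a density $\ell$ with*

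$$f\le F,\qquad \int F=B,\qquad F(x+t)\le(1+|t|)^2F(x),\qquad \ell\le16Bf.$$

PROOF OF LEMMA 1. Write $f=|g|^2$. As $g$ has spectrum in $[-3\pi/4,3\pi/4]$, we have $g(x)=\sum_jg(j)s(x-j)$ for a fixed Schwartz function $s$. By the Cauchy–Schwarz inequality, for a suitable constant $B$,

$$f+|f'|\le2(|g|^2+|g'|^2)\le F,\qquad F(x)\triangleq\frac B2\sum_j\frac{f(j)}{(1+|x-j|)^2}.$$

By (2), $\int F=B$ and $\sum_jF(j)\le2B$. The bound on $F(x+t)$ holds term by term.

On the interval $|x-j|\le f(j)/(8F(j))$ we have $|f'|\le4F(j)$, and thus $f\ge f(j)/2$. These intervals are disjoint. The step function with these heights has integral $\sum_j f(j)^2/(8F(j))\ge1/(16B)$, again by Cauchy–Schwarz. Normalize it to obtain $\ell$. ■

We also need a version of $F$ smoothed on the scale $T$:

$$\Delta(x)=\frac{10^7}T\int\frac{F(y)\,dy}{(1+|x-y|/T)^2}.$$

Its integral is $L=2\cdot10^7B$, and $T\sum_j\Delta(x+jT)\le2L$ for all $x$.

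### 3.2. *The design.*

The next lemma is related to the polynomials with prescribed zeros and small norm of Totik and Varjú (2007). Approximate zeros suffice for us.

**LEMMA 2.** *Given $\zeta_1,\dots,\zeta_N$ on the unit circle, there is a polynomial $p$ of degree less than $M$, without zeros in the closed unit disc, such that $|p|\le3$ on the circle, $|p(0)|\ge1$, and $|p(\zeta_i)|\le\eta$ for all $i$.*

PROOF OF LEMMA 2. Put $\tau=1-1/N$ and $R(z)=\prod_i(1-z/\zeta_i)/(1-\tau z/\zeta_i)$. The identity

$$|1-\tau w|^2-\tau|1-w|^2=(1-\tau)(1-\tau|w|^2)$$

shows that $|R|\le\tau^{-N/2}\le2$ for $|z|\le\tau^{-1/2}$. The $j$th Taylor coefficient of $R$ is thus at most $2e^{-j/2N}$ in modulus. So the sum $R_M$ of the first $M$ terms is within $5Ne^{-50k}\le\eta/2$ of $R$ on the circle.

By the Fejér–Riesz theorem there is a polynomial $p$ of degree less than $M$, zero-free in the closed disc, with $|p|^2=|R_M|^2+\eta^2/4$ on the circle. It is unique if we require $p(0)>0$. Jensen's formula gives $|p(0)|\ge|R_M(0)|=1$. ■

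Call the $M$ points $r=\frac12+32j$, $0\le j<M$, *anchors*. Draw independently:

- $Y_1,\dots,Y_N$, uniform on $[0,T)$;
- a fair random sign $\xi_r$ for each anchor;
- an angle $\theta$, uniform on $[-\pi/12,\pi/12]$.

**LEMMA 3.** *From these variables one can construct a real trigonometric polynomial $v$ of period $4T$ and exponential type $a-\pi/2T$ such that, with probability one:*

(a) *The zeros of $v$ are real and simple. They include the integers, and there are $\frac32-\frac1{2T}$ of them per unit length.*

(b) *$|v|\le48$ on the line, and $|v|\le16\eta$ on each set $Y_i+TZ$.*

(c) *$v(r+jT)=\xi_rb_{r,j}$, where the $b_{r,j}$ are nonzero and do not depend on the signs. At least $M/5$ anchors, called strong, have $|b_{r,j}|\ge1/4$ for all $j$.*

(d) *Changing the signs of any set of anchors, all at distance at least $48k$ from $x$ modulo $T$, changes $v(x)$ by at most $192\eta$.*

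PROOF OF LEMMA 3. Put $z(x)=e^{2\pi ix/T}$ and $\beta=\pi/2-\pi/2T$. Take $p$ from Lemma 2 with $\zeta_i=z(Y_i)$. Let

$$d_m(z)=\frac{1+z+\dots+z^{m-1}}m,\qquad \psi=d_M^2\,d_{M/k}^{\,k}.$$

The polynomial $\psi$ has degree less than $3M$. It equals one at $z=1$ and vanishes at the other $M$th roots of unity. On the circle we have

$$\sum_r|d_M(z/z(r))|^2=1,\qquad |d_{M/k}(z(x))|\le\min\Big(1,\frac{16k}{\operatorname{dist}(x,TZ)}\Big). \tag{3}$$

Define $\vartheta_r\in(-\pi,\pi]$ by $e^{-i\beta r}p(z(r))e^{i\vartheta_r}=\xi_r|p(z(r))|e^{i\pi/4}$, and set

$$S(z)=\sum_r(e^{i\vartheta_r/4}-1)\,\psi(z/z(r)),\qquad P=p\,(1+S)^4,$$

$$V(x)=\operatorname{Re}\big(e^{i\theta-i\beta x}P(z(x))\big),\qquad v(x)=V(x)\sin\pi x .$$

By (3), $|S|\le\pi/4<1$ on the circle, and hence in the disc. So $P$ has no zeros in the closed disc, its degree is less than $13M$, and $|P|\le16|p|$. This gives (b).

The frequencies of $V$ are multiples of $\pi/2T$. They lie in $[-\beta,\beta]$, because $2\pi\cdot13M/T<2\beta$. Thus $V$ has degree at most $T-1$ on the period $4T$.

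The function $\arg P(z(x))$ is periodic, and each zero of $P$ contributes less than $\pi/T$ to its derivative. Since $13M\pi/T<\beta$, the argument of $e^{i\theta-i\beta x}P(z(x))$ has a negative derivative. It decreases by $2\pi(T-1)$ over a period $4T$. So $V$ has $2(T-1)$ simple real zeros per period. Its degree is therefore exactly $T-1$, and it has no other zeros. As $\theta$ has a density, none of these zeros is an integer. This gives (a).

We have $\sin\pi(r+jT)=1$, $e^{-i\beta T}=i$ and $P(z(r))=p(z(r))e^{i\vartheta_r}$. Hence

$$b_{r,j}=|p(z(r))|\cos(\theta+\pi/4+j\pi/2),\qquad |b_{r,j}|\ge|p(z(r))|/2.$$

The average of $p(z(r))$ over the anchors is $p(0)$. Since $|p(0)|\geq1$ and $|p|\le3$, at least one fifth of the anchors have $|p(z(r))|\ge1/2$. This gives (c).

In (d), by (3), $S(z(x))$ changes by at most $2\cdot3^{-k}\le2\eta$. So $P(z(x))$ changes by at most $3\cdot32\cdot2\eta$. ■

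Let $\Lambda$ be the zero set of $v$. The use of zeros of a perturbed sine wave as sampling points goes back to Bar-David (1974).

### 3.3. *Nyquist's series with one grid left out.*

For an anchor $r$, put $D_r(x)=v(x)\sin(\pi(x-r)/T)$ and

$$f_r(x)=\sum_{\lambda\in\Lambda}f(\lambda)\,\frac{D_r(x)}{D_r'(\lambda)(x-\lambda)}\,\operatorname{sinc}\frac{\pi(x-\lambda)}{2T}.$$

This series involves only the table.

**LEMMA 4.** *We have $f_r(x)=f(x)-\xi_r\,v(x)\,e_r(x)$, where $e_r$ does not depend on the signs. For each $x$, the generator can name, without using the signs, at least $3M/20$ anchors for which $|e_r(x)|\le\Delta(x)/48$. We call these anchors admissible for $x$.*

PROOF OF LEMMA 4. The trigonometric polynomial $D_r$ has type $\sigma=a+\pi/2T$. Its zeros are simple and form the set $\Lambda\cup(r+TZ)$. Off fixed neighborhoods of these zeros, $|D_r(y)|$ is at least a constant times $e^{\sigma|\operatorname{Im}y|}$. Therefore

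$$\frac{f(y)\operatorname{sinc}(\pi(y-x)/2T)}{D_r(y)(y-x)}=O(|y|^{-2})$$

on suitable large squares, and its residues sum to zero. In other words, the series for $f_r(x)$ converges absolutely to $f(x)$ once the terms with $\lambda\in r+TZ$ are included. By Lemma 3(c), these terms add up to $\xi_rv(x)e_r(x)$, where

$$e_r(x)=\sum_j\frac{f(r+jT)}{b_{r,j}}\,\kappa\Big(\frac{x-r}T-j\Big),\qquad \kappa(t)=\operatorname{sinc}(\pi t)\operatorname{sinc}(\pi t/2).$$

Since $|\kappa(t)|\le4(1+|t|)^{-2}$, a strong anchor satisfies

$$|e_r(x)|\le16E_r(x),\qquad E_r(x)\triangleq\sum_j\frac{F(r+jT)}{(1+|x-r-jT|/T)^2}.$$

Each term of $E_r$ is at most $16$ times the integral of $F(y)(1+|x-y|/T)^{-2}$ over the unit interval starting at $r+jT$. So the average of $E_r(x)$ over all anchors is at most $512\cdot10^{-7}\Delta(x)$. By Markov's inequality, at most $M/20$ anchors have $16E_r(x)>\Delta(x)/48$. The remaining strong anchors are the admissible ones. ■

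### 3.4. *The generator.*

For admissible anchors, $f_r(x)$ is within $\Delta(x)$ of $f(x)$. It can be negative, so we use it only where $f/\Delta$ is not small. This is decided by a majority vote, in the manner of a Bernoulli factory (Keane and O'Brien 1994).

Let $\chi(t)=\min(1,(t-2)_+/8)$. Let $H(t_1,\dots,t_k)$ be the probability that a majority of $k$ independent coins with biases $\chi(t_1),\dots,\chi(t_k)$ show heads, and put $\alpha(t)=H(t,\dots,t)$. Finally, define

$$\mu_1=\frac{\Delta}{4L},\qquad\mu_2=\frac{F+\Delta}{2(B+L)},\qquad\gamma=\frac1{40(B+L)}.$$

**The generator for the periodic design.**

```
[CANDIDATES]
FOR i = 1 TO N DO
   Toss a fair coin.
   CASE
      Heads (type 1): Choose an integer j with probability
         T·Δ(Y_i + jT)/(2L), and set x_i ← Y_i + jT.
         With the remaining probability, trial i is void.
      Tails (type 2): Generate x_i with density proportional to F + Δ.

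[TESTS]
FOR each trial i that is not void DO
   Reserve the first k+1 anchors r_0, ..., r_k that are admissible
      for x_i, have not been reserved before, and are at distance
      at least 48k modulo T from every candidate.
   t_j ← f_{r_j}(x_i)/Δ(x_i), j = 0, ..., k.
   CASE
      Type 1: w ← (t_0 − η)_+ (1 − α(t_0)),  μ ← μ_1(x_i)
      Type 2: w ← t_0 H(t_1, ..., t_k),      μ ← μ_2(x_i)
   Accept x_i with probability π_i = γ·Δ(x_i)·w/μ.

IF at least n candidates are accepted
   THEN RETURN the first n of them
   ELSE RETURN n independent variates with density ℓ
```

There are enough anchors. Out of at least $15kN$ admissible ones, at most $4kN$ are too close to a candidate, and at most $(k+1)N$ are ever reserved. We check below that $0\le\pi_i\le1$.

### 3.5. *Analysis of the generator.*

**LEMMA 5.** *If $C_1$ is a large enough absolute constant, the law $Q_f$ of the output satisfies $Q_f\le(1+1/n)f^n$ for every $f\in\mathcal F_a$.*

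PROOF OF LEMMA 5. The trials produce iid pairs (type, candidate), and a candidate of type $m$ has subprobability density $\mu_m$. Split $f$ as

$$f=f^{(1)}+f^{(2)},\qquad f^{(2)}=\alpha(f/\Delta)f .$$

Condition on the $Y_i$, on $\theta$, on the types and candidates, and on the signs of the unreserved anchors. The reservations do not depend on the signs, so the reserved signs are still independent and fair. Consider one trial, write $t=f(x_i)/\Delta(x_i)$, and evaluate all functions at $x_i$. By Lemmas 3(b) and 4, $|t_j-t|\le1$ for all $j$.

*Type 1.* Here $|t_0-t|\le\eta$, by Lemma 3(b). The function $\alpha$ is $(k/8)$-Lipschitz and equals one on $[10,\infty)$. Hence $0\le w\le10$, so that $0\le\pi_i\le1$, and

$$t(1-\alpha(t))-4k\eta\ \le\ w\ \le\ t(1-\alpha(t))+k\eta t .$$

We put $\pi_i^\circ=\gamma f^{(1)}/\mu_1$.

*Type 2.* Let $v^\circ$ be the polynomial obtained by replacing all reserved signs by $+1$. Put

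$$t_j^\circ=t-\xi_{r_j}v^\circ e_{r_j}/\Delta,$$

and define $w^\circ$ and $\pi_i^\circ$ from these numbers as $w$ and $\pi_i$ are defined from the $t_j$. The $t_j^\circ$ are independent, have mean $t$, and lie within $1$ of $t$. By Lemma 3(d), $|t_j-t_j^\circ|\le4\eta$.

If $t\le1$, all coins have bias zero and $w=w^\circ=0$. If $t>1$, both $w$ and $w^\circ$ lie in $[0,t+1]$. Thus $\pi_i$ and $\pi_i^\circ$ always lie in $[0,1]$. Since $H$ is $(1/8)$-Lipschitz in each argument, we also have $|w-w^\circ|\le8k\eta t$ in both cases.

By independence, $Ew^\circ$ is $t$ times the probability of a majority for coins with biases $E\chi(t_j^\circ)$. For $3\le t\le9$ these biases equal $\chi(t)$, because $\chi$ is affine on $[2,10]$. For $t<3$, these biases and $\chi(t)$ are all at most $1/4$. For $t>9$ they are all at least $3/4$. A majority of $k$ coins with biases at most $1/4$ has probability at most $(3/4)^{k/2}\le\eta$. So, for all $t$,

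$$|Ew^\circ-t\alpha(t)|\le\eta t .$$

*Combining the trials.* For a trial of either type $m$, we have shown that

$$\pi_i\le\pi_i^\circ+8k\eta\,\gamma f/\mu_m,\qquad 1-\pi_i\le1-\pi_i^\circ+8k\eta,$$

and that $E\pi_i^\circ$ differs from $\gamma f^{(m)}/\mu_m$ by at most $\eta\min(1,\gamma f/\mu_m)$. The $\pi_i^\circ$ depend on disjoint sets of signs. Therefore the conditional probability that exactly the trials in a set $I$ are accepted is at most

$$\prod_{i\in I}\frac{\gamma\,(f^{(m_i)}+9k\eta f)(x_i)}{\mu_{m_i}(x_i)}\ \prod_{i\notin I}\Big(1-\frac{\gamma f^{(m_i)}(x_i)}{\mu_{m_i}(x_i)}+9k\eta\Big),$$

where $m_i$ is the type of trial $i$, and a void trial contributes the factor one.

This bound involves only the iid pairs $(m_i,x_i)$. Integrate out the types and the rejected candidates. We find that $I$ and the accepted candidates have a joint density not exceeding

$$(1+18k\eta)^N\,\gamma^{|I|}(1-\gamma)^{N-|I|}\prod_{i\in I}f(x_i).$$

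Together with $\ell\le16Bf$, this yields

$$Q_f\le(1+18k\eta)^N\Big(1+(16B)^n\,P\big(\mathrm{Bin}(N,\gamma)<n\big)\Big)f^n .$$

For large $C_1$, the first factor is at most $1+1/2n$, since $\eta\le N^{-4}$. The binomial probability is at most $e^{-\gamma N/8}\le(64B)^{-n}$, so the second factor is at most $1+1/4n$. ■

The remaining error is removed by a complement step, in the spirit of the acceptance-complement method (Kronmal and Peterson 1981; see also Devroye 2026).

PROOF OF THEOREM 2. With probability $n/(n+1)$, use the periodic design and the generator above. Otherwise tabulate $f$ on the grid $\frac23Z$. That table determines $f$, and hence $Q_f$, and we return a point drawn from $(n+1)f^n-nQ_f$. This is a probability measure by Lemma 5. The mixture of the two outputs is $f^n$.

To make the design stationary, draw $U$ uniformly on $[0,4T)$, apply the procedure to $f(\cdot+U)$, and add $U$ to each variate. The rate is $\frac32-\frac n{2T(n+1)}$, and $T=3200kN\le Cn\log n$. ■

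## 4. A lower bound for all designs.

**THEOREM 3.** *Every design with an exact generator of $n$ variates for $\mathcal F_a$ has rate at least $(a/\pi)(1-C/n)$.*

We take $a=\pi$. It suffices to show that if the rate is at most $1-8/W$ for an integer $W\ge8$, then $n\le CW$. We will find two well separated densities with the same table. They depend on $\Lambda$, whereas exactness concerns densities fixed in advance. Rounding and Gaussian noise remove this dependence, at the price of a factor $e^{CW}$.

For $i=1,2,3$, let $S_i=\{t: i\pi/W\le|t|\le\pi-i\pi/W\}$, and let $\mathcal H_i$ be the space of real $L^2$ functions with spectrum in $S_i$. Its reproducing kernel is $k_i(x-y)$, with $k_i(0)=1-2i/W$. Put $\omega_j=1+|j|/W$ and

$$\varphi(x)=\operatorname{sinc}^6(x/2W).$$

This function has spectrum in $[-3/W,3/W]$. It is at least $1/2$ on $[0,W]$, and at most $C(1+|x|/W)^{-6}$ everywhere.

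### 4.1. *Functions that vanish on the design.*

**LEMMA 6.** *With probability at least $c/W^2$, there is a function $u\in\mathcal H_2$, depending measurably on $\Lambda$, that vanishes on $\Lambda$ and satisfies*

$$\sum_j\omega_ju^*(j)\le C_0,\qquad\int|u\varphi|\ge c_0 ,$$

*where $c_0$ and $C_0$ are positive absolute constants.*

PROOF OF LEMMA 6. We begin with a stationary version of the dimension count of Landau (1967). Let $K(x,y)$ be the reproducing kernel of the subspace of $\mathcal H_3$ that vanishes on $\Lambda$. Define $A:\ell^2(\Lambda)\to\mathcal H_3$ on the unit vectors by

$$A\delta_\lambda=k_3(\cdot-\lambda)\big/\sqrt{\#(\Lambda\cap[\lambda-1,\lambda+1])}.$$

Its adjoint is bounded by (1), and so $A$ is bounded. In the polar decomposition $A=O|A|$, the operator $OO^*$ projects on the orthogonal complement of that subspace. Hence

$$k_3(0)-K(x,x)=\sum_\lambda(O\delta_\lambda)(x)^2,\qquad\int(O\delta_\lambda)^2\le1 .$$

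The construction commutes with translations, so $E\sum_{\lambda\in[i,i+1)}\int_j^{j+1}(O\delta_\lambda)^2$ depends only on $i-j$. Its sum over $i$ is $k_3(0)-EK(0,0)$. Its sum over $j$ is at most the rate. Therefore $EK(0,0)\ge2/W$.

Since $K(0,0)\le1$, we have $K(0,0)\ge1/W$ with probability at least $1/W$. On this event, $g=K(0,\cdot)/\sqrt{K(0,0)}$ vanishes on $\Lambda$, has norm one, and satisfies $g(0)\ge W^{-1/2}$.

Put $M_l=\sum_{lW\le j<(l+1)W}g^*(j)$. Then $M_0\ge W^{-1/2}$, and $M_l\le C\sqrt W$ by (1). So $M_l/(1+|l|)$ is maximal at some $l$ with $|l|\le CW$. At this index, $M_{l+m}\le(1+|m|)M_l$ for all $m$. One fixed value of $l$ occurs with probability at least $c/W^2$.

Translate by $lW$, use stationarity, and rescale. With probability at least $c/W^2$, we obtain $g\in\mathcal H_3$ vanishing on $\Lambda$, with $M_0=1$ and $M_m\le1+|m|$. Take $u=g\varphi$. The first inequality follows from the decay of $\varphi$. The second follows from (1), because $\sum_j(u\varphi)^*(j)\ge M_0/4$. ■

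### 4.2. *Two densities with the same table.*

We use the Gaussian correlation inequality (Royen 2014): under a centered Gaussian measure, the probability of an intersection of symmetric convex sets is at least the product of their probabilities.

PROOF OF THEOREM 3. Let $\varepsilon\in(0,1)$ be a small absolute constant, chosen below. Constants that depend on it are denoted by $C_\varepsilon$.

*Rounding.* To the function $u$ of Lemma 6 attach two integer sequences: $m_j=\lfloor Wu^*(j)/\varepsilon\rfloor$, and $m_j'$, which is $Wu(j)/\varepsilon$ rounded toward zero. They satisfy $\sum_j\omega_j(m_j+|m_j'|)\le2C_0W/\varepsilon$. The number of such pairs of sequences is at most

$$e^{2C_0W/\varepsilon}\prod_j\Big(\sum_{m\in Z}e^{-\omega_j|m|}\Big)^2\le e^{C_\varepsilon W}.$$

So there is an event $\mathcal E$, determined by $\Lambda$ and of probability at least $e^{-C_\varepsilon W}$, on which $u$ exists and has one fixed pair of sequences. Fix one function $u_0$ that occurs on $\mathcal E$. On $\mathcal E$ we have $|u(j)-u_0(j)|\le2\varepsilon/W$, and thus

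$$\int(u-u_0)^2=\sum_j(u(j)-u_0(j))^2\le4C_0\varepsilon/W. \tag{4}$$

Since $\int\varphi^2\le CW$, it follows that $\int|u-u_0|\varphi\le C\sqrt\varepsilon$.

*Noise.* Let $\gamma=(\gamma_j)$ be iid standard normal variables, independent of $\Lambda$, and put $G_\gamma(x)=\sum_j\gamma_jk_2(x-j)$. Then $EG_\gamma(x)^2\le1$ and $EG_\gamma'(x)^2\le\pi^2$, so that $EG_\gamma^*(j)^2\le22$. Let $\mathcal B$ be the event that $G_\gamma^*(j)\le7\omega_j$ for all $j$. By Chebyshev's inequality and the correlation inequality,

$$P(\mathcal B)\ge\prod_j\big(1-\tfrac12\omega_j^{-2}\big)\ge e^{-3W}.$$

On $\mathcal B$ we have $\int|G_\gamma|\varphi\le CW$.

*The densities.* Put

$$h_j=\frac\varepsilon W(3m_j+3+7\omega_j)\varphi^*(j),\qquad H(x)=2\sum_jh_j\operatorname{sinc}^2(x-j).$$

Then $H\ge h_j$ on $[j,j+1]$, the spectrum of $H$ lies in $[-2,2]$, and $\nu\triangleq\int H\le C$. Define

$$f_\gamma^\pm=\frac1\nu\Big(H+\big(\pm u_0+\tfrac\varepsilon WG_\gamma\big)\varphi\Big).$$

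The term added to $H$ is almost surely integrable with spectrum in $S_1$, so its integral is zero. Hence $f_\gamma^\pm\in\mathcal F_\pi$ whenever it is nonnegative. Call $f_\gamma^\pm$ *good* if it is nonnegative and $(\varepsilon/W)\int|G_\gamma|\varphi\le c_0/2$.

Let $s$ be the sign of $u_0\varphi$. The mean of $s$ under a good $f_\gamma^+$ exceeds $\int sH/\nu$ by at least $c_0/2\nu$. Under a good $f_\gamma^-$ it falls short by at least that amount. Let

$$\mathcal A=\Big\{x\in R^n:\ \frac1n\sum_is(x_i)>\frac1\nu\int sH\Big\}.$$

Let $q^+(\Lambda,\gamma)$ be the probability that the output is outside $\mathcal A$, given $\Lambda$ and the table of $f_\gamma^+$. Let $q^-(\Lambda,\gamma)$ be the probability that it is in $\mathcal A$, given $\Lambda$ and the table of $f_\gamma^-$. Set either one to zero if its density is not good. Since $\gamma$ is independent of $\Lambda$, exactness and Hoeffding's inequality give

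$$Eq^\pm(\Lambda,\gamma)\le e^{-cn}. \tag{5}$$

*The comparison.* On $\mathcal E$, put $\gamma_j'=\gamma_j-(2W/\varepsilon)(u(j)-u_0(j))$. As $u-u_0\in\mathcal H_2$, we have $G_{\gamma'}=G_\gamma-(2W/\varepsilon)(u-u_0)$, and so

$$f_{\gamma'}^-=f_\gamma^+-2u\varphi/\nu .$$

These two functions agree on $\Lambda$. On $\mathcal E\cap\mathcal B$ both are nonnegative, by the definition of $h_j$. Also, $(\varepsilon/W)\int|G|\varphi\le C\sqrt\varepsilon$ for both $G=G_\gamma$ and $G=G_{\gamma'}$. We fix $\varepsilon$ so small that this is at most $c_0/2$. Both densities are then good, and they have the same table. Therefore

$$q^+(\Lambda,\gamma)+q^-(\Lambda,\gamma')=1\quad\text{on }\mathcal E\cap\mathcal B.$$

Given $\Lambda$, the sequence $\gamma'$ is a translate of $\gamma$. By (4), the shift has squared length at most $16C_0W/\varepsilon$. The likelihood ratio of $\gamma'$ with respect to $\gamma$ thus has second moment at most $e^{16C_0W/\varepsilon}$. By (5) and the Cauchy–Schwarz inequality,

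$$e^{-C_\varepsilon W-3W}\le P(\mathcal E)P(\mathcal B)\le e^{-cn}+e^{8C_0W/\varepsilon}\,e^{-cn/2}.$$

This forces $n\le CW$. ■

The proof of Theorem 3 uses exactness only through the exponential bound (5), so it says nothing about generators that are allowed a fixed total variation error. We leave open whether the logarithm in Theorem 2 can be removed, and whether a comparable saving is possible with a design that is below the Nyquist rate with probability one.
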